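\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Phase Coexistence and Limit Laws in Two-charge Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{DHR18}, large deviations and mod-Gaussian convergence are proved for the number of unit charges in the log-gas with charges $1$ and $2$ at inverse temperature $\beta=1$, for the harmonic potential on the line and for the free circle.

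We ask how much of this survives for coprime charges $p<q$ and an arbitrary smooth potential, which may depend on the total charge $N$. For $\beta=1$ we determine all possible limit laws of the fraction of the charge carried by the heavy particles. If $p\ge2$, every law on $[0,1]$ occurs. If $p=1$, a law occurs if and only if the maximum of its support is at most $q-1$ times the minimum. Thus $1:2$ is the only ratio which rules out phase coexistence at $\beta=1$. The examples work for every $\beta>0$, and on the line a single potential produces all these laws along subsequences. For charges $1$ and $2$, we construct $N$-dependent potentials for which zeros of the moment generating function approach the origin when $\beta>2$, and for which the central limit theorem fails when $\beta>4$.
\end{abstract}

\maketitle

60F05, 60F10, 60G55, 82B26.

\bigskip

\section{Introduction}

\subsection{A two-charge ensemble in a general field}
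Fix coprime integers $1\le p<q$ and an inverse temperature $\beta>0$. We place $L$ \emph{light} particles of charge $p$ and $M$ \emph{heavy} particles of charge $q$ on $E=\R$ or $E=\T$. If $x_i$ and $c_i\in\{p,q\}$ are the positions and the charges, the energy in the potential $V$ is
\[
-\sum_{i<j}c_ic_j\log|x_i-x_j|+\sum_i c_iV(x_i).
\]
A common divisor of the charges could be absorbed in $\beta$ and $V$, so coprimality is no restriction. We call $w=e^{-\beta V}$ the \emph{weight}. A weight is always smooth and strictly positive, and on the line it is required to be a Schwartz function. The partition function is
\begin{equation}\label{Z}
Z_{L,M}=\frac1{L!\,M!}\int_{E^{L+M}}\prod_{i<j}|x_i-x_j|^{\beta c_ic_j}\prod_i w(x_i)^{c_i}\,dx_i .
\end{equation}
Only the total charge $N=pL+qM$ is fixed. Given a fugacity $X>0$, the pair $(L,M)$ receives a probability proportional to $X^LZ_{L,M}$. We write $(L_N,M_N)$ for this random pair and
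\[
Y_N=\frac{qM_N}{N}=1-\frac{pL_N}{N}\in[0,1]
\]
for the fraction of the charge carried by the heavy particles. By \emph{phase coexistence} we mean that $Y_N$ has a subsequential limit law which is not a Dirac mass.

Unless stated otherwise, the weight and the fugacity may depend on $N$. The phrase \emph{there are ensembles} covers both geometries: on the line we find weights $w_N$ for any prescribed fugacities $X_N>0$, and on the circle we find both $w_N$ and $X_N$.

Subsections \ref{intro12} and \ref{intropq} describe earlier work and our results, and Subsection \ref{framework} reduces the problem to finite systems. Section \ref{general} contains the classification of the limit laws. Section \ref{cold} treats charges $1$ and $2$ at low temperature.

\subsubsection{The ratio $1:2$}\label{intro12}
For $(p,q)=(1,2)$ and $\beta=1$ the ensemble is Pfaffian. It was solved on the free circle by Forrester \cite{F84,F10}, see also \cite{SS14}, and on the line with $V(x)=x^2/2$ by Rider, Sinclair and Xu \cite{RSX13}. In these two cases $M_N$ is a sum of independent Bernoulli variables. When both species have positive density, Dal Borgo, Hovhannisyan and Rouault \cite{DHR18} obtained a large deviation principle (LDP) with a convex rate function, and mod-Gaussian convergence at the scale $N^{1/3}$. The latter says that, for some $t_N\to\infty$ and some $\kappa$,
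\begin{equation}\label{modG}
\E\left[e^{z(M_N-\E M_N)/N^{1/3}}\right]e^{-t_Nz^2/2}\longrightarrow e^{\kappa z^3/6}
\end{equation}
locally uniformly on $\C$. It implies the central limit theorem (CLT).

We show that, for general potentials, these fluctuation results do not extend to low temperature. For every $\beta>2$ there are ensembles for which $\E[e^{zM_N}]$ has a zero at a polynomially small distance from the origin (Theorem \ref{zeros}). This excludes \eqref{modG} for $\beta\ge2\log_23\approx3.17$. For every $\beta>4$ there are ensembles for which the variance grows faster than $N$ and the CLT fails (Theorem \ref{noclt}). We do not prove that the values $2$ and $4$ are optimal.

\subsubsection{Other ratios}\label{intropq}
At $\beta=1$ the ensembles with other integer charges also have an algebraic structure. Sinclair \cite{S12} wrote their partition functions as Berezin integrals when at most one charge is odd, and Wolff and Wells \cite{WW21} treated several odd charges. These formulas hold for a general potential, so one may hope for limit theorems of the same generality. We know of no earlier result which decides this.

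We show that already the law of large numbers fails, and we find exactly how badly. Let $\mathcal P_{p,q}$ be the set of all probability measures on $[0,1]$ if $p\ge2$, and let
\[
\mathcal P_{1,q}=\bigl\{\pi \text{ probability measure on }[0,1]:\ \max\supp\pi\le(q-1)\min\supp\pi\bigr\}.
\]
Our main result, Theorem \ref{main}, says that for $\beta=1$ the possible limit laws of $Y_N$ are exactly the elements of $\mathcal P_{p,q}$. For example, with charges $1$ and $3$ the fraction $Y_N$ can converge to the uniform law on $[1/2,1]$, or to $\frac12(\delta_{1/2}+\delta_1)$, but not to $\frac12(\delta_{0.49}+\delta_1)$. The set $\mathcal P_{1,2}$ consists of Dirac masses.

The examples work for all $\beta>0$. For $(p,q)\ne(1,2)$ they also give arbitrary fluctuations and non-convex rate functions (Corollary \ref{ldp}). The matching restriction for $p=1$ is proved only at $\beta=1$. Our potentials have many wells on widely separated scales, and nothing is claimed about the harmonic potential or any other fixed polynomial.

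Several of the tools are borrowed. Placing charges in nested clusters turns the logarithm into a tree interaction, as in the hierarchical Coulomb gas \cite{C17} and the non-Archimedean log-gases \cite{S20}. The restriction for $p=1$ comes from superposing two tilings and exchanging connected components, a device which is classical for matchings \cite{K96}. The mechanism behind the value $\beta=4$ is that of Kesten and Stigum \cite{KS66}. The use of a zero-free region to bound a covariance follows \cite{AASV21,CLV21}.

\subsection{The framework of attainable laws}\label{framework}
A \emph{discrete ensemble} is given by finitely many \emph{sites} $i$, with distinct positions $x_i\in E$, charges $c_i\in\{p,q\}$ and activities $a_i>0$. It selects a set $S$ of sites of total charge $N$ (we assume that there is one) with probability proportional to
\begin{equation}\label{discrete}
\prod_{i\in S}a_i\prod_{\{i,j\}\subset S}|x_i-x_j|^{\beta c_ic_j}.
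\end{equation}
We write $M$ for the number of heavy sites in $S$.

If the sites are moved so that each distance $|x_i-x_j|$ is multiplied by $g_ig_j$, then \eqref{discrete} is multiplied by $\prod_{i\in S}g_i^{\beta c_i(N-c_i)}$, which can be absorbed in the activities. This applies to affine maps and to the stereographic projection. In particular, the line and the circle carry the same discrete ensembles.

\begin{definition}
A probability law on $\{0,\dots,N\}$ is \emph{attainable} at total charge $N$ if it is a limit of laws of $M$ in discrete ensembles of total charge $N$.
\end{definition}

The next proposition links this notion to smooth potentials. Its second part is needed only for potentials which do not depend on $N$. We set $\|f\|_k=\max_{j\le k}\sup_x(1+|x|)^k|f^{(j)}(x)|$.

\begin{proposition}[Smoothing]\label{smooth}\
\begin{enumerate}
\item For each $X>0$, the attainable laws are exactly the limits of laws of $M_N$ on the line with fugacity $X$. They are also exactly the limits of laws of $M_N$ on the circle, when both $w$ and $X$ vary.
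\item Let $X>0$ and $k\in\N$, and let $w_0\ge0$ be a non-zero smooth function on $\R$ with compact support. Let $Q$ be a multiple of $p$ with $\beta Q>k+\beta q+k\beta q^2/2$. For every discrete ensemble of total charge $N$ there is a sequence of weights $w$ with $\|w-w_0\|_k\to0$, along which $M_{N+Q}$ converges in law to $M+M^0$. Here $M^0$ is independent of $M$ and $0\le qM^0\le Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{Z}, $X^LZ_{L,M}$ is the integral of a continuous function against $\mu_p^{\otimes L}\otimes\mu_q^{\otimes M}$, where $\mu_p=Xw^pdx$ and $\mu_q=w^qdx$. This function vanishes when two particles coincide, so the choice $\mu_c=\sum_{c_i=c}a_i\delta_{x_i}$ gives \eqref{discrete}. Cut off the tails of $\mu_p$ and $\mu_q$, and approximate them weakly by measures with disjoint finite supports. This shows that every law of $M_N$ is attainable.

We prove the converse on the line together with (2), taking $w_0=0$ and $Q=0$ for (1). We may assume that all $x_i>0$. Let $\varphi\ge0$ be a non-zero smooth function supported in $[-1,1]$. For large $R$ put
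\[
w_R(x)=w_0(x)+R^{-\beta Q}\sum_i\alpha_ih_i\,\varphi\Bigl(\frac{x-Rx_i}{\eps_i}\Bigr),\qquad
(h_i,\eps_i)=\begin{cases}(R^{\beta p/2},\,1),&c_i=p,\\ (R^{\beta q},\,R^{-\beta q^2/2}),&c_i=q,\end{cases}
\]
with constants $\alpha_i>0$. The supports of the terms are disjoint. In case (2), the condition on $Q$ gives $\|w_R-w_0\|_k\to0$.

Let $\mu_p,\mu_q$ be the measures associated with $w_R$. Restrict $R^{\beta cQ-\beta c^2/2}\mu_c$ to the bumps, and call $\nu_c$ its image under $x\mapsto x/R$. The $\nu_c$-mass of the $i$th bump is a constant times $h_i^c\eps_iR^{-\beta c^2/2}$. This quantity equals $1$ if $c=c_i$. Otherwise it equals $R^{-\beta q(q-p)/2}$ or $R^{-\beta(q-p)^2/2}$. We can therefore choose the $\alpha_i$ so that, weakly,
\[
\nu_c\longrightarrow\sum_{i:\,c_i=c}a_ix_i^{-\beta cQ}\delta_{x_i},\qquad c=p,q.
\]

Take the total charge $N'=N+Q$. Call a particle \emph{old} if it lies in $\supp w_0$, and \emph{new} otherwise. Split the partition function according to the numbers of old and new particles of each species, and consider a term in which the old particles have total charge $Q'$. Write $R\xi_i$ for the new positions. The pairs containing a new particle contribute $R^{\beta(N'^2-Q'^2-\sum_{\rm new}c_i^2)/2}$ times a function which converges uniformly to
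\[
\prod_{i<j\ {\rm new}}|\xi_i-\xi_j|^{\beta c_ic_j}\prod_{i\ {\rm new}}\xi_i^{\beta c_iQ'}.
\]
Passing from $\mu_c$ to $\nu_c$ contributes $R^{\beta\sum_{\rm new}c_i^2/2-\beta Q(N'-Q')}$. So the term equals
\[
R^{\beta(N^2-(Q'-Q)^2)/2}
\]
times a convergent factor, and only $Q'=Q$ survives normalization. For $Q'=Q$ the powers $\xi_i^{\beta c_iQ}$ cancel those in the limit of $\nu_c$. The limit is then the product of the old system at total charge $Q$ and the given discrete ensemble. The old system has positive partition function, because $p$ divides $Q$. This proves the convergence in law. Adding a sufficiently small multiple of $e^{-x^2}$ makes $w_R$ a weight.

Finally, for $w_0=0$ and $Q=0$ the measures $\nu_c$ have the form $X_cv^c\,d\xi$, with the same function $v(\xi)=w_R(R\xi)$ for both charges. Given a discrete ensemble on the circle, apply this construction to the angles of its sites, which we may take in $(0,2\pi)$. Then $\nu_p,\nu_q$ converge to the atomic measures of that ensemble. They correspond to $w=X_q^{1/q}v$ and $X=X_pX_q^{-p/q}$, and it remains to add a small constant to $w$.
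\end{proof}

All our examples come from one construction. Take a finite rooted tree whose leaves are the sites. The vertices other than the root and the leaves are called \emph{clusters}. Give each cluster $u$ an integer \emph{level} $r_u$, and put $r_v=0$ for a site $v$. Give each vertex $v$ other than the root a label $y_v\in\R$, so that siblings have different labels.

For a set $S$ of sites, let $Q_v$ be the charge of $S$ at or below $v$, and call $e_v=Q_v-r_v$ the \emph{excess} of $v$. We say that $S$ is \emph{admissible} if its total charge is $N$ and every cluster has excess $0$ or $1$.

\begin{proposition}[Nested clusters]\label{cluster}\ \\
Assume that an admissible set exists, and choose any $\lambda_u>0$ for each cluster $u$. Give each admissible set a probability proportional to
\begin{equation}\label{treeweight}
\prod_{u}\lambda_u^{e_u}\prod_{\{v,v'\}\ {\rm siblings}}|y_v-y_{v'}|^{\beta e_ve_{v'}}.
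\end{equation}
Then the law of $M$ is attainable.
\end{proposition}

\begin{proof}
If the path from the root to the site $i$ passes through $v_1,\dots,v_k=i$, put $x_i=\sum_l\eps^{l-1}y_{v_l}$. Suppose that two sites lie below exactly $d$ common clusters, and that their paths separate at the siblings $v,v'$. Then their distance is asymptotic to $\eps^d|y_v-y_{v'}|$ as $\eps\to0$. Take
\[
a_i=t_i\prod_{u\text{ cluster above }i}\eps^{\beta(c_i^2-(2r_u+1)c_i)/2}
\]
with fixed $t_i>0$. Up to a factor which does not depend on $S$, the expression \eqref{discrete} is asymptotic to
\[
\prod_u\eps^{\beta e_u(e_u-1)/2}\ \prod_{i\in S}t_i\prod_{\{v,v'\}\ {\rm siblings}}|y_v-y_{v'}|^{\beta Q_vQ_{v'}}.
\]
The first product equals $1$ for admissible sets and tends to $0$ otherwise. The quantities $e_u$ and $Q_vQ_{v'}-e_ve_{v'}$ are affine functions of the indicator of $S$. Hence the $t_i$ can be chosen so that the rest is proportional to \eqref{treeweight}.
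\end{proof}

\section{The limit laws for arbitrary charges}\label{general}

\subsection{Examples at every temperature}\label{examples}
Let $n_p,n_q$ be the integers with
\[
pn_p-qn_q=1,\qquad 1\le n_p<q,\qquad 0\le n_q<p.
\]
We use the following three kinds of clusters.

A \emph{switch of type A} consists of $n_p$ light and $n_q$ heavy sites, and has level $qn_q$. A \emph{switch of type B} consists of $q-n_p$ light and $p-n_q$ heavy sites, and has level $p(q-n_p)=q(p-n_q)-1$. A switch has fewer than $q$ light sites, so its charge modulo $q$ determines how many of them are occupied. It follows that a switch has exactly one filling with excess $0$ (\emph{off}) and one with excess $1$ (\emph{on}). The occupied sites are as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & off & on\\ \hline
type A & all heavy sites & all light sites\\
type B & all light sites & all heavy sites
\end{tabular}
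\end{center}

A \emph{reservoir} consists of some sites, and its level is the sum of their charges. In an admissible set it is full. An empty reservoir is simply omitted.

Given a cluster $F$ and $c\in\{p,q\}$ with $c\ge2$, an \emph{inverter} is a cluster $F'$ whose children are $F$, one site of charge $c$ and $c-2$ switches. Its level is $c-1$ plus the sum of the levels of its children. If $n\in\{0,1\}$ is the occupation number of the site and $j$ is the number of switches which are on, then
\[
e_{F'}=e_F+cn+j-(c-1),\qquad 0\le j\le c-2.
\]
Since $e_F,e_{F'}\in\{0,1\}$, there are just two possibilities:
\begin{equation}\label{inverter}
(e_F,n,j,e_{F'})=(0,1,0,1)\quad\text{or}\quad(1,0,c-2,0).
\end{equation}

Finally, we set
\[
(D_0,D_1)=\begin{cases}(1,\ q-1),&p=1,\\ \bigl(0,\ 1+(p-2)(p-n_q)+(q-2)n_q\bigr),&p\ge2.\end{cases}
\]
Note that $D_1>D_0$ unless $(p,q)=(1,2)$.

\begin{theorem}[Prescribed laws]\label{prescribed}\ \\
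Let $\beta>0$, let $K,L_*,M_*\ge0$ and $\ell\ge1$ be integers, and put
\[
N_0=qK\ell D_1+(K+1)qn_q+1,\qquad N=N_0+pL_*+qM_*.
\]
Every probability law on the set
\begin{equation}\label{progression}
\{M_*+Kn_q+k\ell D_0+(K-k)\ell D_1:\ 0\le k\le K\}
\end{equation}
is attainable at total charge $N$. In particular, if $p=1$ and $N>q(q-1)K$, then every law on $\{K,K+(q-2),\dots,(q-1)K\}$ is attainable.
\end{theorem}

\begin{proof}
A \emph{block} consists of two successive inverters applied to a cluster $F$. The first has switches of type B, with $c=p$ if $p\ge2$ and $c=q$ if $p=1$. The second has switches of type A and $c=q$. By \eqref{inverter}, the resulting cluster has the same excess as $F$, and this excess determines the filling of the added sites.
\begin{itemize}
\item If $e_F=1$, the first single site is empty and the B switches are on, while the second single site is occupied and the A switches are off. All the added particles are heavy, and there are $D_1$ of them.
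\item If $e_F=0$, the first single site is occupied and the B switches are off, while the second single site is empty and the A switches are on. All the added particles are light, except for the first single site when $p=1$. So $D_0$ of them are heavy.
\end{itemize}
The first case also shows that a block raises the level by $qD_1$.

Let $A_0,\dots,A_K$ be further switches of type A, and put $F_0=A_0$. To obtain $F_k$, apply $\ell$ successive blocks to $F_{k-1}$, and join the result and $A_k$ in a cluster whose level is the sum of their levels. Then $e_{F_k}=e_{F_{k-1}}+e_{A_k}$, and $F_K$ has level $N_0-1$. The children of the root are $F_K$ and a reservoir with $L_*$ light and $M_*$ heavy sites. The labels are arbitrary.

In an admissible set we have $e_{F_K}=1$, so exactly one $A_k$ is on. Conversely, each $k$ corresponds to exactly one admissible set. In that set the first $k\ell$ blocks receive excess $0$ and the others receive excess $1$. Hence $M$ takes the $k$th value in \eqref{progression}. The parameter $\lambda_{A_k}$ multiplies the weight \eqref{treeweight} of this set and of no other. So Proposition \ref{cluster} gives all laws with full support on \eqref{progression}, and the others follow by closure.

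For the last statement take $\ell=1$ and $M_*=0$, and note that $n_q=0$ when $p=1$.
\end{proof}

\begin{corollary}\label{grid}
Let $J=[0,1]$ if $p\ge2$, and let $J=[a,(q-1)a]$ with $0\le a\le1/(q-1)$ if $p=1$. There are finite sets $G_N$, converging to $J$ in the Hausdorff distance, such that every law on $G_N$ is the law of $qM/N$ under an attainable law.
\end{corollary}

\begin{proof}
For $p=1$, use the last statement of Theorem \ref{prescribed} with $K=\lfloor a(N-1)/q\rfloor$. For $p\ge2$, take $\ell=\lfloor\sqrt N\rfloor$ and the largest $K$ with $N_0\le N-pq$. Every integer at least $pq$ has the form $pL_*+qM_*$. Moreover $K$, $M_*$ and $N-qK\ell D_1$ are all $O(\sqrt N)$, which gives the claim.
\end{proof}

\begin{corollary}[Arbitrary rate functions and fluctuations]\label{ldp}\ \\
Let $(p,q)\ne(1,2)$ and $\beta>0$. Put $J=[0,1]$ if $p\ge2$, and $J=[1/(q-1),1]$ if $p=1$.
\begin{enumerate}
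\item Let $I:J\to[0,\infty]$ be lower semicontinuous with minimum $0$. There are ensembles for which $Y_N$ satisfies the LDP at speed $N$ with rate function $I$, extended by $+\infty$ outside $J$.
\item Let $\pi$ be any law on $\R$, and let $b_N\to\infty$ with $b_N=o(N)$. There are ensembles and constants $m_N$ such that $(M_N-m_N)/b_N$ converges in law to $\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition \ref{smooth}, an attainable law can be realized up to an error $e^{-N^2}$ in total variation. Such an error affects neither statement.

For (1), let $d_N$ be the Hausdorff distance between $G_N$ and $J$. Give $u\in G_N$ a mass proportional to $e^{-NI_N(u)}$, where $I_N(u)=\min\{I(v):v\in J,\ |v-u|\le d_N\}$. The normalizing sum lies in $[1,N+1]$. So a neighbourhood of $v\in J$ has probability at least $e^{-NI(v)}/(N+1)$ for large $N$. A closed set $C$ has probability at most $(N+1)\exp(-N\inf_{C_N}I)$, where $C_N$ is the closed $d_N$-neighbourhood of $C$. By compactness and lower semicontinuity, $\inf_{C_N}I\to\inf_CI$.

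For (2), take $\ell=1$ and the largest $K$ with $N_0\le N-pq$. Then \eqref{progression} is a progression of step $D_1-D_0>0$ whose length is of order $N$. Let $m_N$ be its midpoint and let $\xi$ have law $\pi$. Round $m_N+b_N\xi$ to a nearest point of the progression, and use the law of the result.
\end{proof}

\subsection{The restriction for $p=1$ and $\beta=1$}
The next inequality shows that the ratio $q-1$ between the extreme values in Theorem \ref{prescribed} cannot be improved when $p=1$ and $\beta=1$.

\begin{theorem}[Two-copy inequality]\label{twocopy}\ \\
Let $p=1$, $q\ge2$ and $\beta=1$. For any weight and fugacity, on the line or on the circle, let $M$ and $M'$ be independent copies of $M_N$. Then for every $t>0$,
\begin{equation}\label{tc}
\P\left[M-(q-1)M'>t\sqrt{M+M'}\right]\le e^{-t^2/2}.
\end{equation}
\end{theorem}

\begin{proof}
At fixed $N$, the left side of \eqref{tc} is a continuous function of the law of $M$. By Proposition \ref{smooth}, it is enough to treat discrete ensembles on the line. Approximating the positions by rationals and applying an affine map, we may assume that they are positive integers.

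\emph{Step 1: reduction to tilings.} For a large integer $R$, replace the site $i$ by the string $B_i=\{Rx_i,\dots,Rx_i+c_i-1\}$. For a set $S$ of sites of total charge $N$, the set $\widehat S=\bigcup_{i\in S}B_i$ has $N$ elements. Write $\Delta(B)$ for the product of the mutual distances in a finite set $B$. As $R\to\infty$,
\[
\Delta(\widehat S)\sim R^{N^2/2}\prod_{i\in S}R^{-c_i^2/2}\Delta(B_i)\prod_{\{i,j\}\subset S}|x_i-x_j|^{c_ic_j}.
\]
So \eqref{discrete} is a limit of laws proportional to $\Delta(\widehat S)\prod_{i\in S}\hat a_i$ with $\hat a_i>0$. We prove \eqref{tc} for these laws.

In the triangular lattice, take a trapezoid of height $N$ whose long side has length $H$, where $H$ exceeds $N$ and all elements of the strings. Let $G$ be the graph whose vertices are its unit triangles, two of them being adjacent if they share a side. Number the triangles resting on the long side $1,\dots,H$. Colour all triangles with their orientation black, and the others white. Then $G$ is bipartite, with $N$ more black than white vertices.

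If the triangles $s_1<\dots<s_N$ on the long side are removed, the perfect matchings of the rest are lozenge tilings. They correspond to the semi-strict Gelfand patterns with top row $s_1,\dots,s_N$, and their number is
\[
\prod_{i<j}\frac{s_j-s_i}{j-i}
\]
(see \cite[Section 2 and Proposition 2.1]{CLP98}).

A \emph{covering} is a partition of the vertices of $G$ into \emph{pieces}, each of which is an edge of $G$ or one of the strings $B_i$. Counting colours shows that the strings of a covering have total size $N$. Give a covering a probability proportional to the product of the $\hat a_i$ over its strings. By the product formula, the set of strings used has the required law, and $M$ is the number of strings of size $q$.

\emph{Step 2: one component.} Let $\omega,\omega'$ be independent coverings. Form a bipartite multigraph whose nodes are the pieces of $\omega$ on one side and the pieces of $\omega'$ on the other. Each vertex of $G$ gives a link between the two pieces which contain it. The connected components of this multigraph partition the vertices of $G$.

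Suppose that on some component $\omega$ has $l$ strings of size $1$, $d$ edges and $m$ strings of size $q$. Define $l',d',m'$ in the same way for $\omega'$. Then $d=d'$, since both count the white vertices of the component. The component has $l'+2d+qm'$ links and $l+l'+2d+m+m'$ nodes. As it is connected, the number of nodes exceeds the number of links by at most one. Hence
\[
m\le l+m\le(q-1)m'+1 .
\]
If $m\le m'$, we use instead $m-(q-1)m'\le m-m'$. In all cases
\begin{equation}\label{component}
m-(q-1)m'\le\operatorname{sgn}(m-m').
\end{equation}

\emph{Step 3: exchanging components.} Exchanging the restrictions of $\omega$ and $\omega'$ to a component preserves the probability of the pair, the partition into components and the sum $M+M'$. Condition on the orbit of $(\omega,\omega')$ under these exchanges. The non-zero signs in \eqref{component} are then independent and symmetric, and there are at most $M+M'$ of them. Summing \eqref{component} and applying Hoeffding's inequality gives \eqref{tc}.
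\end{proof}

\begin{remark}\label{HL}
For $q=2$, a covering is a matching in $G$ with some added edges, and the light particles are its monomers. By the theorem of Heilmann and Lieb \cite{HL72}, a monomer--dimer partition function with non-negative edge weights does not vanish when all monomer weights have positive real part. Hurwitz's theorem then gives $\sum X^LZ_{L,M}\ne0$ for $\Re X>0$. So for charges $1$ and $2$ at $\beta=1$, the function $\E[e^{zM_N}]$ has no zero in $|\Im z|<\pi$. We record this only for comparison with Section \ref{cold}.
\end{remark}

\subsection{The classification}

\begin{theorem}[Limit laws]\label{main}\
\begin{enumerate}
\item Let $\beta>0$ and $\pi\in\mathcal P_{p,q}$. There are ensembles for which $Y_N$ converges in law to $\pi$.
\item Let $\beta>0$ and $X>0$ be fixed. On the line there is a weight $w$, independent of $N$, for which every $\pi\in\mathcal P_{p,q}$ is a subsequential limit law of $Y_N$. In fact this holds for a dense $G_\delta$ set of weights in the Schwartz topology.
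\item Let $\beta=1$. For arbitrary weights $w_N$ and fugacities $X_N$, on the line or on the circle, every subsequential limit law of $Y_N$ belongs to $\mathcal P_{p,q}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The law $\pi$ is supported in an interval $J$ as in Corollary \ref{grid}. For $p=1$, take for $a$ the smaller of $\min\supp\pi$ and $1/(q-1)$. Round a variable of law $\pi$ to a nearest point of $G_N$, and apply Proposition \ref{smooth}(1).

(2) The set $\mathcal W$ of weights is a $G_\delta$ subset of the Schwartz space, and hence a Baire space. Let $\pi_N(w)$ be the law of $Y_N$, which is continuous in $w$. Let $d$ be the $1$-Wasserstein distance. For $\pi\in\mathcal P_{p,q}$ and $j\ge1$, the set
\[
O_{\pi,j}=\{w\in\mathcal W:\ d(\pi_N(w),\pi)<1/j\text{ for some }N\ge j\}
\]
is open. We check that it meets every ball $\{\|w-w_1\|_k<\eps\}$ with $w_1\in\mathcal W$.

Cut off $w_1$ to get a non-zero smooth $w_0\ge0$ with compact support and $\|w_0-w_1\|_k<\eps/2$. Fix $Q$ as in Proposition \ref{smooth}(2). By the proof of (1), there are $N>3jQ$ and a discrete ensemble of total charge $N$ in which the law of $qM/N$ is within $1/(3j)$ of $\pi$. Since $0\le qM^0\le Q$, we have
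\[
\left|\frac{q(M+M^0)}{N+Q}-\frac{qM}{N}\right|\le\frac QN<\frac1{3j}.
\]
So Proposition \ref{smooth}(2) gives a weight $w$ with $\|w-w_0\|_k<\eps/2$ and $d(\pi_{N+Q}(w),\pi)<1/j$.

Now intersect the sets $O_{\pi,j}$ over all $j$ and over a countable dense subset of $\mathcal P_{p,q}$. The intersection is a dense $G_\delta$. Its elements have the stated property, because the set of subsequential limits of a sequence is closed.

(3) Only $p=1$ needs a proof. Let $Y_N'$ be an independent copy of $Y_N$. Since $M+M'\le2N/q$, Theorem \ref{twocopy} gives
\[
\P[Y_N-(q-1)Y_N'>\eps]\le e^{-\eps^2N/(4q)}
\]
for every $\eps>0$. Thus two independent variables $Y,Y'$ with a limit law $\pi$ satisfy $Y\le(q-1)Y'$ almost surely. This means that $\pi\in\mathcal P_{1,q}$.
\end{proof}

\begin{corollary}[Maximal variance]\ \\
For $p=1$ and $\beta=1$, on the line and on the circle,
\[
\lim_{N\to\infty}\ \sup_{w,X}\ \frac{\Var(L_N)}{N^2}=\frac14\left(\frac{q-2}{q-1}\right)^2.
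\]
\end{corollary}

\begin{proof}
We have $L_N/N=1-Y_N$. By Theorem \ref{main} and compactness, the limit is the largest variance of a law in $\mathcal P_{1,q}$. The support of such a law has diameter at most $(q-2)/(q-1)$, and the resulting bound is attained by $\frac12(\delta_{1/(q-1)}+\delta_1)$.
\end{proof}

\section{The ensemble with charges $1$ and $2$ at low temperature}\label{cold}
In this section $(p,q)=(1,2)$ and $\beta>2$. The constants $c,C>0$ depend only on $\beta$. Put
\[
\tau=2^{\beta/2},\qquad\rho=\frac{\tau}{\tau+2}\in\left(\tfrac12,1\right),
\]
and let $s=s(\beta)$ be the solution of
\begin{equation}\label{defs}
2\rho^s+(2\rho-1)^s=1.
\end{equation}
The left side decreases in $s$. At $s=1$ it equals $4\rho-1>1$, so $s>1$. At $s=2$ it equals $6\rho^2-4\rho+1$, so $s>2$ exactly when $\rho>2/3$, that is, when $\beta>4$. Also $s\to\infty$ as $\beta\to\infty$.

\subsection{A Markov chain on a tree}
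Consider the infinite ternary tree with top vertex $o$. Label the three children of each vertex $-1,0,1$, and attach the numbers $\rho,\,1-2\rho,\,\rho$ to the corresponding edges. Let $\gamma_v$ be the product of these numbers along the path from $o$ to $v$. For $0<\eta<1$, let $T_\eta$ be the finite tree obtained by stopping each path at its first vertex with $|\gamma_v|\le\eta$. We call these vertices \emph{terminal} and the other vertices of $T_\eta$ \emph{internal}.

A terminal vertex satisfies $(2\rho-1)\eta<|\gamma_v|\le\eta$. The three edge numbers sum to $1$, and the $s$th powers of their absolute values also sum to $1$ by \eqref{defs}. Summing over the terminal vertices $v$ at or below a vertex $u$, we get
\begin{equation}\label{sums}
\sum_v\gamma_v=\gamma_u,\qquad\sum_v|\gamma_v|^s=|\gamma_u|^s.
\end{equation}
In particular, $T_\eta$ has $n\le((2\rho-1)\eta)^{-s}$ terminal vertices, and it has $(n-1)/2$ internal ones. For large $N$ we take
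\[
\eta=\frac{(2/N)^{1/s}}{2\rho-1},\qquad b=\eta^{1-s}.
\]
Then $2n\le N$, and $b$ is a constant times $N^{1-1/s}$.

We define spins $\sigma_v=\pm1$ on $T_\eta$ from the top down. Let $\P[\sigma_o=1]=\theta\in(0,1)$. Independently at each internal vertex $u$, the spins of the children $-1,0,1$ are $\sigma_u$ times
\begin{equation}\label{kernel}
(+,-,+),\quad(-,+,+),\quad(+,+,-)\qquad\text{with probabilities}\quad\frac{\tau}{\tau+2},\ \frac1{\tau+2},\ \frac1{\tau+2}.
\end{equation}
For a descendant $v$ of $u$, this gives $\E[\sigma_v\mid\sigma_u]=\sigma_u\gamma_v/\gamma_u$.

\begin{proposition}\label{markov}
For every $\theta\in(0,1)$, the law of
\[
M=\sum_{v\ {\rm terminal},\ \gamma_v>0}\frac{1+\sigma_v}{2}
\]
is attainable at total charge $N$.
\end{proposition}

\begin{proof}
For the present charges, a switch of type A has a single light site. A switch of type B has one light and one heavy site, and it contains a heavy particle exactly when it is on. Make each terminal vertex a switch, of type B if $\gamma_v>0$ and of type A otherwise. Make each internal vertex a cluster whose level is $1$ plus the sum of the levels of its children. Then $r_o+1\le2n\le N$. The children of the root are $o$, one more switch $A$ of type A, and a reservoir of $N-r_o-1$ light sites. Thus $e_o+e_A=1$ in an admissible set.

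Apply Proposition \ref{cluster} with the labels $-1,0,1$ below each internal vertex. Take $\lambda_v=1/\tau$ for the children labelled $\pm1$, $\lambda_o=\theta/(1-\theta)$, and $\lambda_v=1$ for all other clusters. The only sibling factors in \eqref{treeweight} which can differ from $1$ are those between the children labelled $-1$ and $1$ of an internal vertex. Such a factor equals $2^\beta=\tau^2$ when both have excess $1$.

If $e_u=1$, the excesses of the children of $u$ are $(1,0,1)$, $(0,1,1)$ or $(1,1,0)$, with local weights $1,\,1/\tau,\,1/\tau$. If $e_u=0$, they are $(0,1,0)$, $(1,0,0)$ or $(0,0,1)$, with the same local weights. The sum of the three weights does not depend on $e_u$. Hence $\sigma_v=2e_v-1$ is the Markov chain \eqref{kernel} with $\P[\sigma_o=1]=\theta$, and $M$ is the number of heavy particles.
\end{proof}

For a vertex $u$, put $\Gamma_u=\sum_v\gamma_v/\gamma_u$, where the sum runs over the terminal vertices $v$ at or below $u$ with $\gamma_v>0$. Then $\E[M\mid\sigma_o]$ is a constant plus $\Gamma_o\sigma_o/2$. From \eqref{sums} and the bounds on $|\gamma_v|$ at terminal vertices,
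\begin{equation}\label{Gamma}
|\Gamma_u|\le Cb\,|\gamma_u|^{s-1},\qquad\Gamma_o=\frac12\sum_{v\ {\rm terminal}}(|\gamma_v|+\gamma_v)\ge\frac b2 .
\end{equation}

\subsection{Zeros and fluctuations}

\begin{theorem}[Zeros near the origin]\label{zeros}\ \\
Let $(p,q)=(1,2)$ and $\beta>2$. There are ensembles such that, for all large $N$, the function $z\mapsto\E[e^{zM_N}]$ has a zero with $|z|\le CN^{-(1-1/s)}$.
\end{theorem}

\begin{proof}
Let $f_\pm(z)=\E[e^{zM}\mid\sigma_o=\pm1]$ and $f=f_+/f_-$. Then $f(0)=1$ and $f'(0)=\Gamma_o>0$. Suppose that none of the functions $\theta f_++(1-\theta)f_-$, $0<\theta<1$, vanishes in the disc $|z|<\delta$. Then the meromorphic function $f$ takes no negative real value in this disc. Being open, it also omits $0$ and $\infty$. So the principal root $\sqrt f$ is holomorphic with positive real part, and Carath\'eodory's inequality gives
\[
\Gamma_o/2=|(\sqrt f)'(0)|\le2/\delta.
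\]
Hence, for some $\theta$, the moment generating function of $M$ has a zero in the disc $|z|<5/\Gamma_o$, and $5/\Gamma_o\le10/b$ by \eqref{Gamma}. By Propositions \ref{markov} and \ref{smooth} and Hurwitz's theorem, the same holds for $M_N$ in a suitable ensemble.
\end{proof}

\begin{corollary}
If $\beta\ge2\log_23$, then for these ensembles the mod-Gaussian convergence \eqref{modG} fails along every subsequence.
\end{corollary}

\begin{proof}
Here $\rho\ge3/5$. At $s=3/2$ the left side of \eqref{defs} is at least $(6\sqrt3+1)/(5\sqrt5)>1$, so $1-1/s>1/3$. The left side of \eqref{modG} therefore has zeros tending to $0$, whereas the right side equals $1$ at $0$.
\end{proof}

\begin{theorem}[Failure of the CLT]\label{noclt}\ \\
Let $(p,q)=(1,2)$ and $\beta>4$, so that $s>2$. There are ensembles such that, for all large $N$ and all $t>0$,
\[
cN^{2-2/s}\le\Var(M_N)\le CN^{2-2/s},\qquad\P\left[\frac{|M_N-\E M_N|}{\sqrt{\Var(M_N)}}\ge t\right]\le Ce^{-ct^s}.
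\]
Consequently, every subsequential limit of $(M_N-\E M_N)/\sqrt{\Var(M_N)}$ has variance $1$ and is not Gaussian.
\end{theorem}

\begin{proof}
Take $\theta=1/2$. For an internal vertex $u$ we have $\Gamma_u=\sum_v\Gamma_v\gamma_v/\gamma_u$, with the sum over the children of $u$. Telescoping gives
\[
M-\E M=\frac{\Gamma_o\sigma_o}{2}+\sum_{u\ {\rm internal}}W_u,\qquad W_u=\frac12\sum_{v\text{ child of }u}\Gamma_v\Bigl(\sigma_v-\frac{\gamma_v}{\gamma_u}\sigma_u\Bigr).
\]
If the internal vertices are listed with parents before children, these terms are martingale differences. By \eqref{Gamma}, we have $b/2\le\Gamma_o\le Cb$ and $|W_u|\le Cb|\gamma_u|^{s-1}$.

For $0<h<1$, the vertices with $|\gamma_u|>h$ are the internal vertices of $T_h$, so there are at most $Ch^{-s}$ of them. Summing over dyadic ranges of $|\gamma_u|$ and using $s>2$, we obtain for $0<h\le1$
\begin{equation}\label{dyadic}
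\sum_{|\gamma_u|>h}|\gamma_u|^{s-1}\le\frac Ch,\qquad\sum_{|\gamma_u|\le h}|\gamma_u|^{2s-2}\le Ch^{s-2}.
\end{equation}
By orthogonality, the second bound with $h=1$ gives $b^2/16\le\Var(M)\le Cb^2$.

By the first bound, the term $\Gamma_o\sigma_o/2$ and the terms $W_u$ with $|\gamma_u|>h$ have a sum of absolute value at most $C_1b/h$, for some constant $C_1$. For $t\ge2C_1$ choose $h=2C_1/t$, so that this is $tb/2$. Azuma's inequality for the remaining terms, together with the second bound in \eqref{dyadic}, yields
\[
\P[|M-\E M|\ge tb]\le2\exp\left(-ct^2h^{2-s}\right)\le2\exp\left(-c't^s\right)
\]
with $c'>0$ depending only on $\beta$. This proves both estimates for $M$, since bounded values of $t$ are covered by enlarging $C$.

By Propositions \ref{markov} and \ref{smooth}, there is an ensemble in which the law of $M_N$ is within $e^{-N^s}$ of that of $M$ in total variation. The mean and the variance change by $o(1)$. Only $t\le N$ matters in the tail bound, and there $e^{-N^s}\le e^{-t^s}$. So both estimates hold for $M_N$, with other constants.

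Finally, the tail bound makes the squares of the normalized variables uniformly integrable. Every subsequential limit therefore has variance $1$ and satisfies the same tail bound. As $s>2$, it cannot be Gaussian.
\end{proof}

\end{document}
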